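# Distributed Population Dynamics: Undecidable Convergence in Strictly Concave Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—The distributed replicator and Smith dynamics are used to maximize a function over the simplex when mass can move only along the links of a graph. If the graph is connected, the function is strictly concave, and the maximizer is interior, then the maximizer is known to be locally asymptotically stable. We show that its region of attraction admits no algorithmic description. For each of the two dynamics, we construct one unweighted graph of diameter two and one strictly concave, non-separable quadratic potential, with rational coefficients and an interior maximizer. In this game, deciding whether a rational interior state is attracted to the maximizer is equivalent to the halting problem. Among the states that are attracted, the time needed to halve the optimality gap has no computable bound. For the replicator dynamics, convergence from the uniform state is also undecidable when the graph and the potential are the input.

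## I. INTRODUCTION

Population dynamics [1] solve resource allocation problems by letting agents move toward strategies with higher marginal utility. Barreiro-Gomez, Obando, and Quijano [2], extending [3], restrict these moves to the links of a graph. They obtain, among others, the distributed replicator dynamics (DRD) and the distributed Smith dynamics (DSD). Their Theorem 3 states that an interior maximizer of a strictly concave potential is asymptotically stable under both dynamics on every connected graph. They also report simulations in which a larger algebraic connectivity gives a faster transient.

On the complete graph, every interior solution converges to the maximizer [1], [4]. On other graphs, empty strategies can separate occupied ones and create additional rest points. For instance, Mandal and Tallapragada [5] exhibit a continuum of them in a related model. Two improvements of [2, Theorem 3] are therefore desirable: a test that identifies the initial states that reach the optimum, and a bound on the time that they need.

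Our main contribution is to show that neither exists under the hypotheses of that theorem. For each of DRD and DSD, a single quadratic game satisfying these hypotheses runs a universal counter machine whose input is written in the initial state. If the machine halts, the population converges to the optimum. Otherwise, at least nine tenths of the initial optimality gap remains forever. The construction tolerates small perturbations of the initial state. It uses a non-separable potential with exactly chosen coefficients.

Noncomputable regions of attraction are known for analytic systems [6], and stability of polynomial vector fields is undecidable [7], [8]. Closer to this work, Andrade, Frongillo, and Piliouras [9] show that the classic replicator dynamics can simulate Turing machines. Hirota [10] constructs a game whose unique Nash equilibrium is strict and pure, and attracts prescribed boxes of initial states exactly when a computation halts. In a well-mixed population with a strictly concave potential, no such example can exist. Here the game is of this last kind, and the undecidability is caused by the missing links.

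Several tools come from earlier work: computation by piecewise constant vector fields [11], iteration of a map by two alternating registers [12], [6], and the description of replicator solutions by cumulative payoffs [13]. Encoding halting in the radial growth of a homogeneous system also appears in [7]. The new step is to carry out an infinite computation with DRD and DSD while a concave quadratic potential increases by only a small amount.

Section II fixes the notation. Section III presents a switching system that runs a counter machine, and Section IV constructs the games. Section V shows that DRD and DSD follow the switching system and proves the main theorems. Sections VI and VII contain a discussion and conclusions.

## II. PRELIMINARIES

### A. Population Games on Graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected, undirected, unweighted graph, and let $\mathcal N_i$ be the set of neighbors of $i$. The states of a population of mass $m$ form the simplex $\Delta=\{x\in\mathbb R_+^{\mathcal V}:\sum_i x_i=m\}$.

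**Definition 1.** A potential $V$ is *admissible* if it is a strictly concave quadratic polynomial with rational coefficients whose maximizer $x^*$ on $\Delta$ belongs to $\operatorname{int}\Delta$.

The payoffs are $f_i=\partial V/\partial x_i$, and $x^*$ is the unique Nash equilibrium. We write $\operatorname{gap}(x)=V(x^*)-V(x)$. The dynamics of [2] are

$$\text{DRD:}\quad \dot x_i=x_i\sum_{j\in\mathcal N_i}x_j(f_i-f_j),\tag{1}$$

$$\text{DSD:}\quad \dot x_i=\sum_{j\in\mathcal N_i}\big(x_j[f_i-f_j]_+-x_i[f_j-f_i]_+\big).\tag{2}$$

Replacing $x$ by $x/m$ and $V$ by $V(m\,\cdot)$ changes at most the unit of time. Hence, examples with a large integer $m$ give examples with $m=1$.

Both vector fields are Lipschitz and leave $\operatorname{int}\Delta$ invariant. They satisfy, respectively,

$$\dot V=\sum_{\{i,j\}\in\mathcal E}x_ix_j(f_i-f_j)^2,\qquad \dot V=\sum_i\sum_{j\in\mathcal N_i}x_i[f_j-f_i]_+^2.\tag{3}$$

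Thus $\dot V>0$ on $\operatorname{int}\Delta\setminus\{x^*\}$. The limit set of a solution is compact and connected, and (3) vanishes on it by LaSalle's principle.

### B. Counter Machines

A configuration of a two-counter machine is a triple $c=(c_1,c_2,c_3)$, with a label $c_1\in\{0,\dots,\bar l\}$ and nonnegative integer counters $c_2,c_3$. One step replaces $c$ by $c+\delta(c)$, where $\delta(c)$ depends only on the label and on which counters are zero. Label $0$ has $\delta=0$. We denote the successive configurations by $c^0=c,c^1,\dots$, and say that $c$ *halts* if one of them has label $0$.

There is a machine whose set of halting configurations is complete among recursively enumerable sets, and hence undecidable [14]. We fix such a machine.

Throughout, $|\cdot|$ is the maximum norm, $|\cdot|_2$ is the Euclidean norm, and neighborhoods of states are relative to $\Delta$. Constants written as $C$ or hidden in $O(\cdot)$ do not depend on time, on $c$, or on the parameters $N,\rho,\varepsilon$ introduced below.

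## III. A UNIVERSAL SWITCHING SYSTEM

### A. Clock and Registers

We read a vector $p=(p_0,p_1,p_2,p_3)\in\mathbb R^4$ as follows. Its label is the number of $l\in\{1,\dots,\bar l\}$ with $p_1>(l-\frac12)p_0$. Its counter $i\in\{2,3\}$ is zero if and only if $p_i<p_0/2$. These readings determine an increment $\delta(p)$. The piecewise linear map

$$T(p)=2p+2p_0\,(0,\delta(p))$$

sends $U(1,c^n)$ to $2U(1,c^{n+1})$ for every $U>0$.

The state $w=(\alpha,\beta,p,q)\in\mathbb R^{10}$ consists of a clock $(\alpha,\beta)$ and two registers. Table I gives its velocity, with signs taken coordinatewise.

**Table I.** The switching system.

| Quadrant of $(\alpha,\beta)$ | $(\alpha',\beta')$ | $p'$ | $q'$ |
|---|---|---|---|
| I | $(-2,4)$ | $\operatorname{sgn}(T(q)-p)$ | $0$ |
| II | $(-4,-2)$ | $0$ | $0$ |
| III | $(2,-4)$ | $0$ | $\operatorname{sgn}(T(p)-q)$ |
| IV | $(4,2)$ | $0$ | $0$ |

Consider the following rational linear forms: $\alpha$, $\beta$, the forms used to read $p$ and $q$, and the coordinates of $\tilde Tq-p$ and $\tilde Tp-q$ for every linear piece $\tilde T$ of $T$. Their zero sets divide $\mathbb R^{10}$ into open cells $\mathcal C_1,\dots,\mathcal C_r$. On $\mathcal C_i$, the velocity is a constant integer vector $v_i$. Let $\mathcal H\ne\emptyset$ index the *halting cells*, on which $\alpha<0$, $\beta<0$, and $p_1<p_0/2$.

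For a positive integer $N$, put

$$w^0=\big(N^2,\,0,\,0,\,N(1,c)\big),\qquad R(s)=(N^2+s)^{1/3}.$$

A cell is *visible* at time $s$ if its distance from $w(s)$ is less than $R(s)$. A *perturbed solution* is an absolutely continuous curve starting at $w^0$ whose derivative is almost everywhere a convex combination of the velocities of visible cells.

**Lemma 1.** *There is $N_0$ such that, if $N\ge N_0(1+|c|)^3$, every perturbed solution has the following properties.*

*i) If $c$ does not halt, no halting cell is ever visible.*

*ii) If $c$ halts and the solution is defined on $[0,\infty)$, there are arbitrarily large $s$ such that only halting cells are visible during $[3s/4,s]$.*

*Proof.* First, we study the clock. Suppose that at time $s_j$ it is at $(a_j,0)$ with $a_j\ge N^2+s_j$, as happens for $j=0$. During the next $a_j$ units of time, $R\le\bar R:=(2a_j)^{1/3}\le a_j/100$. The $j$th quarter turn has three parts.

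- Only quadrants IV and I are visible, so $\beta'\ge2$. Within time $\bar R/2$ we reach $\beta=\bar R$, with $|\alpha-a_j|\le2\bar R$.
- Only quadrant I is visible, until $\alpha=\bar R$. We call this part the *middle* of the quarter.
- Only quadrants I and II are visible, so $\alpha'\le-2$. Within time $\bar R/2$ the clock reaches a point $(0,a_{j+1})$, at a time $s_{j+1}$, with $|a_{j+1}-2a_j|\le7\bar R$.

The middle lasts at least $0.48a_j$ and the whole quarter at most $0.52a_j$. Hence $1.9a_j\le a_{j+1}\le2.1a_j$ and $a_{j+1}\ge N^2+s_{j+1}$. The clock is invariant under rotation by a right angle, so the argument repeats for all $j$.

Second, we study the registers. Let step $n$ run from the end of the middle of quarter $2n-1$ (from time $0$ if $n=0$) to the start of the middle of quarter $2n+1$. Between steps, both registers are constant. During step $n$ we have $R\le R_n:=2(1.7)^nN^{2/3}$, and the quadrant opposite to that of quarter $2n$ is not visible. Therefore one register has a constant value $P^n$; this is $q$ for even $n$ and $p$ for odd $n$. The other moves from $P^{n-1}$ to $P^{n+1}$, where $P^{-1}=0$.

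Write $P^n=U_n(1,c^n)+(0,E_n)$. We claim that, for a constant $C_1$,

$$|U_n-2^nN|+|E_n|\le C_12^nN^{2/3}(1+|c|).\tag{4}$$

The left side vanishes for $n=0$. Assume (4) up to index $n$. If $N_0$ is large in terms of $C_1$, all points within $R_n$ of $P^n$ have the same readings as $c^n$. Thus $T$ is linear on that ball.

It follows that, whenever a coordinate of the moving register differs from that of $T(P^n)$ by more than $CR_n$, the difference cannot increase. During the middle of quarter $2n$, it decreases at unit speed. The initial difference is $O(2^nN(1+|c|+n))$, which is less than $0.48(1.9)^{2n}N^2$. Hence $|P^{n+1}-T(P^n)|\le CR_n$, and

$$U_{n+1}=2U_n+O(R_n),\qquad E_{n+1}=2E_n+O\big(R_n(1+|c|+n)\big).$$

The constants here do not depend on $C_1$. Since $\sum_n(1+n)(1.7/2)^n<\infty$, summing these recursions proves (4) for a suitable $C_1$.

Quadrant III is visible only in odd steps, when $p=P^n$ is read correctly. This proves *i)*. If $c$ halts, only halting cells are visible in the middle of quarter $2n$ for all large odd $n$. This interval lasts at least $0.48a_{2n}$ and ends by time $1.52a_{2n}$, which proves *ii)*. $\square$

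### B. Exponential Weights

Let $\ell_i$ be $\kappa_0$ times the sum of the forms defining the cells, each signed so that it is positive on $\mathcal C_i$. Put $\ell_{\max}=\max_i\ell_i$. Then $\ell_{\max}(w)-\ell_i(w)$ is $2\kappa_0$ times the total violation at $w$ of the inequalities defining $\overline{\mathcal C_i}$.

By Hoffman's bound [15], the distance to a fixed nonempty polyhedron is at most a constant times the total violation of its inequalities. We can therefore fix an integer $\kappa_0$ such that

$$\ell_{\max}(w)-\ell_i(w)\ge\operatorname{dist}(w,\mathcal C_i)\quad\text{for all }w,i.\tag{5}$$

We also put $\mu=1+\max_{i,j}|\ell_i(v_j)|$.

**Lemma 2.** *For every $K\ge1$ there is $N_0$ such that the following holds for $N\ge N_0(1+|c|)^3$. Let $u:[0,t_1)\to\mathbb R^r_{++}$ be continuous, and define*

$$w(t)=w^0+\int_0^t\sum_iu_iv_i,\qquad s(t)=\int_0^t\sum_iu_i,\qquad s_{\mathcal H}(t)=\int_0^t\sum_{i\in\mathcal H}u_i.$$

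*Suppose that, for some $\varphi\ge0$ with $\int\varphi\le1/N$,*

$$s(t)\ge t/K-K,\qquad u_i\le Ke^{(\ell_i(w)-\ell_{\max}(w))/K}+\varphi.$$

*If $c$ does not halt, then $s_{\mathcal H}\le2r/N$. If $c$ halts and $t_1=\infty$, then $s_{\mathcal H}(t)\ge s(t)/4-1$ for arbitrarily large $t$.*

*Proof.* At time $t$, take the weight of every cell at distance at least $R(s(t))-1$ from $w(t)$, and transfer it to the first cell whose closure contains $w(t)$. By (5), for large $N$ the integral of the transferred weight is at most

$$\frac rN+rK\int_0^\infty\exp\Big(\frac{1-(N^2-K+t/K)^{1/3}}K\Big)dt\le\frac{2r}N.$$

Since $|v_i|\le4$, the curve generated by the new weights stays within $16r/N<1$ of $w$. With $s$ as its time variable, it uses only visible cells and is a perturbed solution. Both conclusions follow from Lemma 1. $\square$

## IV. CONSTRUCTION OF THE GAMES

The computation will take place in small masses lying between two well-populated strategies with different payoffs. Two further strategies, the hubs, reconnect the population once the potential reaches a threshold.

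### A. Graphs and Potentials

This section applies to any finite set $\mathcal J$, any rational positive definite quadratic form $Q(y,z)$ on $\mathbb R^{\mathcal J}\times\mathbb R^{\mathcal J}$, and any integer $d\ge1$. They are chosen in Section V.

The strategies are $0,L,S,h,k$ and a pair $y_j,z_j$ for each $j\in\mathcal J$. We use $y_j,z_j$ also for the corresponding masses. For DRD there is one more strategy, $H$. The links are those of the paths

$$L-y_j-z_j-H-0\quad\text{(DRD)},\qquad L-y_j-z_j-0\quad\text{(DSD)},$$

together with links from each of the *hubs* $h,k$ to all other strategies. Both graphs have diameter two. Put $\chi=x_h+x_k$.

Let $\xi$ collect the masses of all strategies other than $0,h,k$, and let $\mathbf e_i$ be the coordinate vectors. Table II defines an inner product norm $\|\xi\|$, vectors $\bar\omega,g_h$, and a number $\eta$. There, $\Lambda$ is an integer such that $\Lambda\|\xi\|^2\ge4x_L^2$ for all real vectors $\xi$.

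**Table II.** Data of the two games.

| | DRD | DSD |
|---|---|---|
| $X$ | $x_L+\sum_jy_j$ | $x_L+\sum_jy_j+\frac13\sum_jz_j$ |
| $D$ | $d\,x_H-x_L$ | not used |
| $\lVert\xi\rVert^2$ | $X^2+D^2+x_S^2+Q(y,z)$ | $X^2+x_S^2+Q(y,z)$ |
| $\bar\omega$ | $\mathbf e_L+\mathbf e_H/d-\mathbf e_S$ | $\mathbf e_L-\mathbf e_S$ |
| $g_h$ | $-(2\mathbf e_S+3\bar\omega)/m$ | $-\mathbf e_L-\Lambda\bar\omega$ |
| $\eta$ | $4/m$ | $2\Lambda$ |

In both cases, $\|\bar\omega\|^2=2$ and $\langle\bar\omega,\xi\rangle=X-x_S$. Choose a rational vector $\pi$ with $\langle\bar\omega,\pi\rangle=-1$ and with entries so large that $2g_h+\pi$ is positive for every $m\ge1$. With $g_k=g_h+\pi$ and $\omega=\xi-2\mathbf e_S$, define

$$-2V(x)=\|\omega-x_hg_h-x_kg_k\|^2+(x_h-\eta)^2+(x_k-\eta)^2+\Big(\sum_ix_i-m\Big)^2.\tag{6}$$

This potential is strictly concave. It attains its maximum, zero, at $x_h=x_k=\eta$ and $\xi=2\mathbf e_S+\eta(2g_h+\pi)$, with the remaining mass on strategy $0$. Fix an integer $m$ so large that $x_0\ge1$ at this point, and also at all states with $\chi=0$ and $\|\omega\|\le2$. Then $V$ is admissible.

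On $\Delta$ we have $f_0=0$. When $\chi=0$, the other payoffs are

$$f_i=-\langle\mathbf e_i,\omega\rangle\ \ (i\ne0,h,k),\qquad f_h=\langle g_h,\omega\rangle+\eta,\qquad f_k=f_h+\langle\pi,\omega\rangle.\tag{7}$$

### B. A Threshold for Convergence

For $\rho$ near $1$, let $\bar x(\rho)$ be the state with $\chi=0$ and $\omega=\rho\bar\omega$. Its potential is $-\rho^2-\eta^2$. Put $\bar x=\bar x(1)$ and $\bar V=-1-\eta^2$.

**Lemma 3.** *In each of the two games, the following statements hold.*

*i) An interior solution whose potential reaches $\bar V$ converges to $x^*$.*

*ii) For $\rho>1$ close to $1$, there are $\gamma>0$ and a neighborhood $\mathcal U_\rho$ of $\bar x(\rho)$ on which $V<\bar V$ and $\dot\chi\le-\gamma\chi$. For DSD, one can take $\gamma=2$.*

*Proof.* In *i)*, the potential exceeds $\bar V$ on the limit set. Thus $\|\omega\|<\sqrt2$ at every limit point with $\chi=0$.

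*DRD.* By (7), the growth rate $\dot x_h/x_h$ extends to $\{\chi=0\}$ as

$$mf_h-\sum_ix_if_i=\|\omega\|^2-3\langle\bar\omega,\omega\rangle+4\ge(\sqrt2-\|\omega\|)(2\sqrt2-\|\omega\|).\tag{8}$$

At $\bar x(\rho)$ it equals $2(\rho-1)(\rho-2)<0$, and the growth rate of $k$ is smaller by $m\rho$. This gives *ii)*.

For *i)*, if $\chi$ vanished on the whole limit set, then (8) would make $x_h$ grow exponentially. So a hub is occupied at some limit point. By (3), all occupied strategies at such a point have the same payoff, so the point maximizes $V$ on its face of $\Delta$. Such limit points form a finite, relatively open subset of a connected set. Hence the solution converges to one of them.

If this point were not $x^*$, some empty strategy would earn more than the occupied ones. Being adjacent to the occupied hub, it would have a positive limiting growth rate. Its mass could not tend to zero, which is a contradiction.

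*DSD.* On $\{\chi=0\}$ we have $f_h=f_L+\Lambda(2-\langle\bar\omega,\omega\rangle)$. At $\bar x(\rho)$,

$$f_k<f_h<f_L=f_{y_j}=-\rho,\qquad f_{z_j}=-\rho/3,\qquad f_S=\rho.$$

Nearby, the hubs receive no mass from the other strategies and send mass to $S$ at a rate larger than $2$. This gives *ii)*.

For *i)*, suppose that a limit point has $\chi=0$. Then $f_h-f_L>\frac\Lambda2\|\omega-\bar\omega\|^2$, so (3) forces $x_L=0$. The choice of $\Lambda$ now gives $f_h>f_L+2>0=f_0$, since $|f_L|\le\|\omega\|$. As $x_0>0$, this contradicts (3).

Thus a hub is occupied at every limit point. By (3), that hub has maximal payoff, and so does every occupied strategy. The point is therefore $x^*$. $\square$

**Definition 2.** The game (6) *encodes the machine* if an algorithm assigns to each configuration $c$ a rational state $x^c\in\operatorname{int}\Delta$ with the following property. For all $x(0)$ in a neighborhood of $x^c$, we have $\bar V-\frac19<V(x(0))<\bar V$, and $V(x(t))$ reaches $\bar V$ if and only if $c$ halts.

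## V. CONVERGENCE ANALYSIS

### A. Distributed Replicator Dynamics

Here the proportions among the $z_i$ serve as the weights of Lemma 2. Their total mass shrinks while the machine runs and is amplified after it halts.

Let $\mathcal J=\{1,\dots,r\}$, and define

$$M_{ij}=\ell_i(v_j)-\mu+8\mu\,1_{\{j\in\mathcal H\}},\qquad P=\kappa(I+\mathbf 1\mathbf 1^\top)-\operatorname{diag}(M^\top\mathbf 1),\qquad B=P+M.$$

Take an integer $\kappa$ so large that $P$ is positive definite and all $B_{ij}\ge1$. All columns of $B$ have the same sum. Let $\bar B$ be an integer bounding all $|M_{ij}|$ and $B_{ij}$, and let $\lambda=20\bar B$. Put

$$Q=\lambda|y-Bz|_2^2-2y^\top z+(d+1)z^\top Pz,\qquad \Gamma=\Big(1+\frac1d\Big)I+\frac\lambda dB^\top.$$

Finally, take $d$ so large that $Q$ is positive definite and the common row sum of $\Gamma$ is at most $2$. Denote this row sum by $\lambda\theta$.

**Proposition 1.** *With these choices, the game (6) encodes the machine under DRD.*

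*Proof.* Put $\sigma=\sum_iz_i$ and $u=z/\sigma$. We choose a rational $\rho>1$ close to $1$, then a small rational $\varepsilon>0$, and $N=N_0(1+|c|)^3$. Consider the interior initial states that satisfy

$$\frac12<\frac{z_i}{\varepsilon e^{\ell_i(w^0)-\ell_{\max}(w^0)}}<2,\qquad \frac12<\frac{y_i}\sigma<2,\qquad \chi,\ |D|,\ |x_L-\rho|,\ |x_S-2+\rho|<\varepsilon.$$

They form an open set within $O(\varepsilon)$ of $\bar x(\rho)$, and a rational point $x^c$ of this set can be computed from $c$.

Fix a small neighborhood $\mathcal U$ of $\bar x$, independent of $\rho$ and $\varepsilon$. Let $[0,t_1)$ be the maximal interval on which $x\in\mathcal U$, $V<\bar V$, and $1/4<y_i/\sigma<4\bar B$ for all $i$.

*Step 1: reduced equations.* On this interval, $X=x_L+O(\sigma)$ and $x_H=(x_L+D)/d$. Up to terms $O(\chi)$, the payoffs are

$$f_L=-X+D,\qquad f_{y_i}=-X+\big(z-\lambda(y-Bz)\big)_i,$$

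$$f_H=-dD,\qquad f_{z_i}=\big(y+\lambda B^\top(y-Bz)-(d+1)Pz\big)_i.$$

Write $E=\sigma^2+|D|+\chi$. In (1), the link between $y_i$ and $z_i$ contributes $-x_Lz_i+O(E)$ to the growth rate of $y_i$ and $x_Ly_i+O(E)$ to that of $z_i$. Adding the other links gives

$$\dot y_i/y_i=\lambda x_L(Bz-y)_i+O(E),\tag{9}$$

$$\dot z_i/z_i=x_L\big((1+\tfrac1d)Mz+\Gamma(y-Bz)\big)_i+O(E).\tag{10}$$

Moreover, $|\dot x|=O(E)$ and $\dot D=-d^2x_Hx_0D+O(\sigma|D|+\sigma^2+\chi)$. For small $\mathcal U$, it follows that $\frac{\mathrm d}{\mathrm dt}|D|\le-|D|/C+C(\sigma^2+\chi)$ almost everywhere.

In (3), the links between $y_i$ and $z_i$ contribute at least $\sigma^2/C$. The links from the hubs to $L$ and $0$ contribute at least $\chi/C$, because $f_0-f_L$ is close to $1$. Therefore,

$$|x(t)-x(0)|+\int_0^tE\le C\Big(\varepsilon+\int_0^t(\sigma^2+\chi)\Big)=O(\varepsilon+\rho-1).\tag{11}$$

*Step 2: the ratios stay bounded.* By (10), $|\dot\sigma/\sigma|\le10\bar Bx_L\sigma+O(E)$. Also, $1\le(Bu)_i\le\bar B$. Hence (9) shows that the derivative of $\log(y_i/\sigma)$ is at least $-CE$ when $y_i/\sigma\le1/2$, and at most $CE$ when $y_i/\sigma\ge2\bar B$.

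If $\varepsilon+\rho-1$ is small, (11) keeps these ratios away from $1/4$ and $4\bar B$, and keeps $x$ away from the boundary of $\mathcal U$. Thus $t_1$ is finite exactly when the potential reaches $\bar V$.

*Step 3: simulation.* Adding $\lambda^{-1}\Gamma$ times (9) to (10), with logarithms taken coordinatewise, we obtain

$$\frac{\mathrm d}{\mathrm dt}\big(\log z+\lambda^{-1}\Gamma\log y\big)=(1+\tfrac1d)x_LMz+O(E).$$

Use the time $s$ given by $\dot s=(1+\frac1d)x_L\sigma$, and define $w$ and $s_{\mathcal H}$ from $u$ in this time as in Lemma 2. Since $\log y_j=\log\sigma+O(1)$, integration yields

$$\log\frac{z_i}\varepsilon+\theta\log\frac\sigma\varepsilon=\ell_i(w)-\ell_{\max}(w^0)-\mu s+8\mu s_{\mathcal H}+O(1).\tag{12}$$

Subtracting two of these equations gives $u_i\le Ke^{\ell_i(w)-\ell_{\max}(w)}$, with $K$ independent of $N$. So Lemma 2 applies once $N_0$ is large.

Now maximize (12) over $i$. Since $|\ell_{\max}(w)-\ell_{\max}(w^0)|\le(\mu-1)s$, we get

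$$-(2\mu-1)s-C\le(1+\theta)\log\frac\sigma\varepsilon-8\mu s_{\mathcal H}\le-s+C.\tag{13}$$

Suppose that $c$ halts and $t_1=\infty$. If $s$ were bounded, (13) would bound $\sigma$, and hence $\dot s$, away from zero. So $s\to\infty$. Lemma 2 and (13) then make $\sigma$ unbounded, which is impossible. Therefore $t_1<\infty$.

Suppose that $c$ does not halt. Lemma 2 and (13) give $\sigma\le C\varepsilon e^{-s/(1+\theta)}$, so $\int\sigma^2\,\mathrm dt\le C\int\sigma\,\mathrm ds=O(\varepsilon)$. While $x\in\mathcal U_\rho$, we also have $\int\chi\le\varepsilon/\gamma$. By (11), $|x(t)-\bar x(\rho)|\le C\varepsilon(1+1/\gamma)$. For small $\varepsilon$, the solution never leaves $\mathcal U_\rho$, where $V<\bar V$. $\square$

### B. Distributed Smith Dynamics

Here all small masses decay at a common exponential rate. After this decay is removed, each $y_j$ acts as a threshold unit and $z_j$ integrates its output.

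Let $\mathcal J=\{1,\dots,r\}\cup\{\bar1,\dots,\bar r\}\cup\{a,b,*\}$. The indices $a$ and $\bar i$ store constants, $b$ measures time, and $*$ amplifies the halting signal. Put $A_{ij}=\mu-\ell_i(v_j)\in[1,2\mu]$ and $\zeta=z_*+\sum_{i\in\mathcal H}z_i$. Define a matrix $W$ by

$$(Wz)_a=(Wz)_{\bar i}=0,\qquad (Wz)_b=2z_a,\qquad (Wz)_*=6\zeta-2z_a,$$

$$(Wz)_i=z_b-z_{\bar i}-\sum_{j=1}^rA_{ij}z_j\qquad(1\le i\le r),$$

and let $Q=\frac13\big(|y-\frac12Wz|_2^2+|z|_2^2\big)$.

**Proposition 2.** *With these choices, the game (6) encodes the machine under DSD.*

*Proof.* Let $\mathcal U$ be the neighborhood of $\bar x$ of a small fixed radius $\vartheta$. Put $\nu=\chi+\sum_j(y_j+z_j)$. Primes denote derivatives in the time $\tau$ given by $\dot\tau=x_L/3$. In $\mathcal U$ we have $t/4\le\tau\le t$.

Since $g_h$ has no $y$ or $z$ entries, $f_{y_j}-f_L=\frac13(\frac12Wz-y)_j+O(x_k)$. Also, $f_{y_j}=-x_L+O(\nu)$ and $f_{z_j}=-x_L/3+O(\nu)$. In $\mathcal U$, the flows per unit of $\tau$ that do not involve a hub are therefore

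$$\begin{aligned}L\to y_j&:\ [\tfrac12(Wz)_j-y_j]_++O(x_k),&\qquad y_j\to L&:\ O(\nu)y_j,\\ y_j\to z_j&:\ (2+O(\nu))y_j,& z_j\to0&:\ (1+O(\nu))z_j.\end{aligned}\tag{14}$$

At $\bar x$ we have $f_h=-1$ and $f_k=-2$. Hence the flow from $h$ to $z_j$ is $(2+O(\vartheta))x_h$. A flow between $h$ and $y_j$ is $O(\vartheta)$ times the mass at its origin. The hub $k$ receives nothing, sends $O(x_k)$, and satisfies $x_k'\le-x_k$.

*Step 1: leaving $\mathcal U$ raises the potential.* In $\mathcal U$, we have $\dot V\ge\nu/C$ and $|\dot x_0|+|\dot x_S|\le C\nu$. Since $|\dot\nu|\le C$, also $\nu^2\le\nu(0)^2+C\int\nu$. Mass conservation determines $x_L$. Thus, while $x\in\mathcal U$ and $V\le\bar V$,

$$|x(t)-\bar x|\le C|x(0)-\bar x|^{1/2}.$$

A solution starting close enough to $\bar x$ cannot leave $\mathcal U$ before its potential reaches $\bar V$.

*Step 2: amplification.* Let $\Phi=y_*+2\zeta-2(y_a+z_a)-C_2x_k$. The flows out of $h$ contribute $(4|\mathcal H|+O(\vartheta))x_h\ge0$ to $\Phi'$. A large constant $C_2$ absorbs all terms $O(x_k)$. Dropping further nonnegative contributions in (14), we find in $\mathcal U$ that

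$$\Phi'\ge(3\zeta-z_a-y_*)+2y_*-2\zeta+2z_a-C\vartheta(y_*+\zeta+z_a)\ge\tfrac12(y_*+\zeta+z_a).$$

Hence $\Phi'>\max(0,\Phi/4)$. If $\Phi$ reaches zero, it then grows exponentially and the solution leaves $\mathcal U$.

*Step 3: initial states.* Fix a rational $\rho>1$ close to $1$, and take $\mathcal U_\rho\subset\mathcal U$. With $N_0$ large, put $N=N_0(1+|c|)^3$, $\varepsilon=N^{-12}$, and

$$Y=2e^\tau y/\varepsilon,\qquad Z=e^\tau z/\varepsilon.$$

Require $(Y,Z)(0)$ to be at distance less than $\varepsilon$ from the point with

$$Z_a=Y_b=1,\qquad Z_{\bar i}=\ell_{\max}(w^0)-\ell_i(w^0),$$

and all other coordinates zero. Require also $\chi<\varepsilon^2$ and $|x_L-\rho|,|x_S-2+\rho|<\varepsilon$ at time $0$. These conditions define an open subset of $\operatorname{int}\Delta$ near $\bar x(\rho)$, with a computable rational point $x^c$.

Let $[0,\tau_1)$ be the maximal interval on which $\Phi<0$, $x\in\mathcal U_\rho$, and $|(Y,Z)|<N^3(1+\tau)$. On it, $\chi\le\varepsilon^2e^{-2\tau}$ and $\nu\le CN^{-9}(1+\tau)e^{-\tau}$. Integrating $\dot x_0$ and $\dot x_S$ gives $|x-\bar x(\rho)|=O(N^{-9})$. With $E=N^{-6}(1+\tau)^2e^{-\tau}$, (14) becomes

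$$Y'=[WZ-Y]_+-Y+O(E),\qquad Z'=Y+O(E).\tag{15}$$

Consequently, up to uniform errors $O(N^{-6})$, we have $Y_a=Y_{\bar i}=0$ and $Z_a=Y_b=1$, and each $Z_{\bar i}$ is constant. The inequality $\Phi<0$ then gives

$$\tfrac12Y_*+2Z_*+2\sum_{i\in\mathcal H}Z_i\le3.\tag{16}$$

*Step 4: simulation.* For $1\le i\le r$, put $G_i=(WZ)_i$. Then $G_i(0)\le1$, and (15) implies

$$G_i'=1-\sum_{j=1}^rA_{ij}Y_j+O(N^{-6})\le2-Y_i,\qquad Y_i'\ge G_i-2Y_i-1.$$

If $G_i$ reached $9$ for a first time, it would have been at least $7$ during the preceding unit of time. Then $Y_i\ge3(1-e^{-2})>2$ and $G_i'<0$, a contradiction. So $G_i<9$. It follows that $Y_i\le9$ and $|G_i'|\le C_3$ for a constant $C_3\ge1$. All coordinates of $(Y,Z)$ are thus $O(N^2+\tau)$, and $\tau_1$ can be finite only if $\Phi(\tau_1)=0$.

Take $u_i=Y_i$ for $1\le i\le r$, and define $w,s,s_{\mathcal H}$ as in Lemma 2, with time $\tau$. For an index $i$ maximizing $\ell_i(w^0)$, we have $9>G_i\ge-1+\tau/2-2\mu s$. This gives the required lower bound on $s$.

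Next, integration of $Z'$ shows that $G_i-G_j=\ell_i(w)-\ell_j(w)+O(N^{-6})$. Hence

$$G_i\le10+\ell_i(w)-\ell_{\max}(w).$$

If $G_i(\tau)<0$, then $G_i\le0$ during the preceding $\min(\tau,|G_i(\tau)|/C_3)$ units of time. There, $Y_i'=-Y_i+O(E)$. In all cases, therefore,

$$Y_i(\tau)\le9e^{G_i(\tau)/C_3}+\varphi(\tau),\qquad \varphi(\tau)=\varepsilon e^{-\tau}+C\int_0^\tau e^{t-\tau}E(t)\,\mathrm dt.$$

Since $\int\varphi=O(N^{-6})$, Lemma 2 applies with $K$ independent of $N$. Notice that $\sum_{i\in\mathcal H}Z_i=s_{\mathcal H}+O(N^{-6})$.

If $c$ halts, Lemma 2 and (16) exclude $\tau_1=\infty$. So $\Phi$ reaches zero, and the potential reaches $\bar V$ by Steps 1 and 2.

If $c$ does not halt, then $\sum_{i\in\mathcal H}Z_i=O(1/N)$. While $Z_*<1/4$ we have $(WZ)_*<0$, and (15) keeps $Y_*$ and $Z_*$ of size $O(N^{-6})$. Thus $e^\tau\Phi/\varepsilon\le-1$ throughout $[0,\tau_1)$. It follows that $\tau_1=\infty$, and the solution stays in $\mathcal U_\rho$. $\square$

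### C. Undecidability and Convergence Time

**Theorem 1.** *For each of DRD and DSD, there exist a graph of diameter two, an admissible potential, and an algorithm assigning a rational state $x^c\in\operatorname{int}\Delta$ to each configuration $c$, such that the following holds for all $x(0)$ in a neighborhood of $x^c$.*

*i) If $c$ halts, then $x(t)\to x^*$.*

*ii) Otherwise, $\operatorname{gap}(x(t))\ge\frac9{10}\operatorname{gap}(x(0))>0$ for all $t\ge0$.*

*Proof.* Use the game of Proposition 1 or 2. Statement *i)* follows from Lemma 3. In case *ii)*, $\operatorname{gap}(x(t))>-\bar V\ge1$, while $\operatorname{gap}(x(0))<-\bar V+\frac19$. $\square$

**Theorem 2.** *In each game of Theorem 1, let $\mathcal B$ be the set of rational interior states attracted to $x^*$.*

*i) The set $\mathcal B$ is recursively enumerable and complete among such sets. In particular, it is undecidable.*

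*ii) No computable function of the binary length of $x(0)$ bounds, for all $x(0)\in\mathcal B$, the time needed to halve the gap.*

*Proof.* Let $V_\partial<V(x^*)$ be the maximum of $V$ on the boundary of $\Delta$. A solution converges to $x^*$ if and only if $V(x(t))>V_\partial$ at some integer time. Indeed, this inequality confines the limit set to $\operatorname{int}\Delta$, where (3) vanishes only at $x^*$.

Both sides of the inequality can be computed to any accuracy, using Euler's method and a grid on the boundary. Hence $\mathcal B$ is recursively enumerable. Completeness follows from Theorem 1.

If a bound as in *ii)* existed, we could integrate from $x^c$ up to that time. The ratio of the final gap to the initial one would be at most $1/2$ if $c$ halts, and at least $9/10$ otherwise. This would decide halting. $\square$

The optimization example in [2] starts from the uniform state. For DRD, neither this choice nor a very dense graph removes the obstruction.

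**Corollary 1.** *Under DRD, the following statements hold.*

*i) No algorithm decides, given a connected graph and an admissible potential, whether the solution from the uniform state converges to $x^*$.*

*ii) There is $n_0$ such that, for every $n\ge n_0$, the conclusions of Theorem 2 hold for an admissible potential on a graph with $n$ nodes and algebraic connectivity at least $n-n_0$. The number of missing links does not depend on $n$.*

*Proof.* In the DRD game of Theorem 1, replace each strategy $i$ by a clique of $n_i\ge1$ copies, and link all copies of adjacent strategies. Let $x_{il}$ be the masses of the copies and $x_i$ their sum. The potential

$$V(x)-\frac12\sum_i\sum_{l=1}^{n_i}(x_{il}-x_i/n_i)^2$$

is admissible. When copies have equal masses, their payoffs are $f_i(x)$. Thus every solution $x(t)$ of the original game gives a solution $x_{il}(t)=x_i(t)/n_i$ with the same gap.

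Taking $n_i$ proportional to $x_i^c$ makes the initial state uniform, which proves *i)*. For *ii)*, copy only the hub $h$, and let $n_0$ be the original number of strategies. All missing links lie among at most $n_0$ nodes. The Laplacian of the complement has norm at most $n_0$, which gives the connectivity bound. The proof of Theorem 2 then applies unchanged. $\square$

## VI. DISCUSSION

The contrast with well-mixed populations is quantitative. For the classic replicator dynamics with $m=1$, the relative entropy $\sum_ix_i^*\log(x_i^*/x_i)$ decreases at rate at least $\operatorname{gap}(x)$. This gives the standard bound

$$\operatorname{gap}(x(t))\le\frac1t\log\frac1{\min_ix_i(0)}.$$

By Corollary 1, deleting a fixed number of links from an arbitrarily large complete graph can destroy every computable bound, even for the solutions that converge. The relation between connectivity and speed observed in [2] therefore cannot become a global guarantee for all admissible potentials.

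The local statement of [2, Theorem 3] is unaffected. So is the invariance of $\operatorname{int}\Delta$ noted in its proof, since our non-convergent solutions approach the boundary only as $t\to\infty$. Sufficient conditions for convergence also remain available, such as $V(x(0))>V_\partial$. By Theorem 2, any decidable sufficient condition must miss some convergent states.

The examples have many strategies, and their coefficients satisfy exact relations. We do not claim robustness to perturbations of the potential. The payoff of a strategy may also depend on the masses of non-neighbors, as [2, Theorem 3] allows. Whether convergence is decidable for separable quadratic potentials, such as those of economic dispatch, is not settled here. The results do not concern the distributed logit or projection dynamics.

## VII. CONCLUSIONS

The distributed replicator and Smith dynamics can run a universal counter machine while increasing a strictly concave quadratic potential with an interior maximizer. In this class of games, convergence to the Nash equilibrium from a rational interior state is exactly as hard to decide as halting, and its duration has no computable bound. Complete convergence tests and global rate guarantees require further restrictions on the game, the graph, or the initial state.
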